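\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{{\sf N}}
\newcommand{\sT}{{\sf T}}
\newcommand{\Err}{{\sf Err}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LSF}{\mathcal{L}^{\rm SFT}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_{\rm op}}

\title{An Elementary Proof of the Asymptotic Error Formula for\\ Supervised Fine-Tuning of Linear Self-Attention}
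\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised fine-tuning (SFT) on more data can make a pretrained model worse. Javanmard, Mirzasoleiman and Mirrokni explain this effect for linear self-attention through a formula for the high-dimensional limit of the post-test error, which they derive from Stieltjes transforms and deterministic equivalents. We give a short, self-contained proof that uses neither. It rests on two observations: $(i)$ after one conditional expectation, every term of the error depends on the training data through just two traces of a random projection, and $(ii)$ these traces are the first two derivatives of a log-determinant, which can be evaluated by the Cauchy--Binet formula and Jensen's inequality. The proof also shows that the printed formula needs a correction. A missing transpose alters one cross term in each of two variance factors when there are fewer prompts than dimensions. We prove the corrected formula on the full parameter range and give an example in which the printed one fails.
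\end{abstract}

\section{Introduction}

Fine-tuning is meant to add a skill to a pretrained model, but it can also overwrite what the model has learned. \citet{JMM26} quantify this trade-off for a linear self-attention (LSA) layer that predicts regression weights in context. Their main asymptotic result, Theorem~B.1 of that paper, gives the limiting post-test error of the first-order approximation to the SFT solution, as the dimension, the number of prompts and the prompt length grow proportionally. The formula exhibits double descent and is the basis for their recommendation of small SFT datasets.

The original proof treats the terms of the formula one at a time. It starts from the Bai--Silverstein theorem, differentiates perturbed fixed-point equations, evaluates a product of two resolvents, and sends a ridge parameter to zero. Inverse moments of the Marchenko--Pastur law cover the case of more prompts than dimensions. We replace these steps by answering three questions.

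\begin{enumerate}[label=(\roman*),font=\itshape]
\item Which statistics of the training data matter? Only two, namely $\tr(\Pi_{11})$ and $\fro{\Pi_{12}}^2$, where $\Pi$ is the projection onto the span of the training signals. One identity, \eqref{eq:master}, converts them into every term of the formula.
\item Does the pseudoinverse in the noise term need its own limit theorem? It does not. Given $\Pi$, the mean of its Gram matrix is an explicit quadratic expression in $\Pi$, and the expression is the same on both sides of the interpolation threshold (Lemma~\ref{lem:pinv}).
\item How can the two statistics be computed? They are Taylor coefficients of the logarithm of a Gram determinant. That determinant is a weighted sum of identically distributed squared minors, so on the logarithmic scale it can be replaced by its mean (Lemma~\ref{lem:traces}).
\end{enumerate}

We use only linear algebra, Gaussian and chi-square moments, Stirling's formula and Taylor's theorem. No result from random matrix theory or from \citet{JMM26} is assumed. Theorem~\ref{thm:main} has the same hypotheses as their Theorem~B.1. Its formula differs in two cross terms, and Remark~\ref{rem:correction} shows that this change is necessary.

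\section{Related Work}

\textbf{Post-training of linear attention.} In-context weight prediction with chain of thought was analyzed by \citet{HWL25}. The pipeline studied here, the first-order approximation and the form of the limit are due to \citet{JMM26}. \citet{LSL26} and \citet{TP26} study fine-tuning and chain of thought in related models. We know of no other proof of the theorem considered here.

\medskip\noindent
\textbf{Random projections and pseudoinverses.} Limits of the kind in Lemma~\ref{lem:traces} are well known. They are usually derived from the anisotropic Marchenko--Pastur law \citep{Sil95} and its refinements; see \citet{HMRT22}, \citet{LPJBT22} and \citet{BP24}. Obtaining second-order quantities by differentiating in a parameter is a standard device in that literature. For identity covariance, the mean of the pseudoinverse of a singular Wishart matrix was computed by \citet{CF11}. Lemma~\ref{lem:pinv} is a conditional version of that computation, transported by the covariance.

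\medskip\noindent
\textbf{Determinantal methods.} Comparing a Gaussian determinant with its mean through the expected logarithm is an idea used by \citet{Bar99} to estimate permanents. Expansion in minors followed by a convexity argument appears in the channel capacity bounds of \citet{ZCL05}. \citet{DLM20} obtain exact double descent formulas, involving the fixed-point equation~\eqref{eq:q}, for a design reweighted by a determinant, and show separately that they agree asymptotically with those for the i.i.d.\ design. The product in~\eqref{eq:cgf} is the generating function of a count in a determinantal process, which is a sum of independent Bernoulli variables \citep{HKPV06}.

\medskip
Our contribution is to combine these ingredients into a direct proof for the i.i.d.\ design, and to correct the formula.

\section{Problem Setup}

We work in the model of \citet[Appendix~B]{JMM26}. The $d$ coordinates are split into blocks of sizes $d_1=m$ and $d_2=d-m$. A matrix is \emph{block-scalar} with values $(x_1,x_2)$ if it equals $\diag(x_1I_{d_1},x_2I_{d_2})$.

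\medskip\noindent
{\bf Covariances.} Fix $\rho\ge0$ and $\eta,r>0$. The pretraining covariance $\Sigma_0$, the test covariance $\Sigma$ and the SFT covariance $A$ are block-scalar, with respective values
\[
(\rho,1),\qquad (\Sigma_1,\Sigma_2)=(\rho+1,1),\qquad (a_1,a_2)=(\eta(\rho+1),r).
\]
For prompt length $n$, the pretrained weight is $-\Gamma_0^{-1}$, where $\Gamma_0=(1+\frac1n)\Sigma_0+\frac1n\tr(\Sigma_0)I$.

\medskip\noindent
{\bf SFT weights.} Prompt $\tau\in[B]$ has a task vector $\omega_\tau\sim\normal(0,I_d)$ and features $x_{1,\tau},\dots,x_{n,\tau}\sim\normal(0,A)$. All these vectors are independent. Put $S_\tau=\frac1n\sum_ix_{i,\tau}x_{i,\tau}^\sT$ and
\[
\Omega=[\omega_1,\dots,\omega_B],\qquad \Phi=[S_1\omega_1,\dots,S_B\omega_B],\qquad M=A\Omega,\qquad \cE=\Phi-M.
\]
The SFT solution is $\tV_*=-\eta\Omega\Phi^\dagger-\Gamma_0^{-1}(I-\Phi\Phi^\dagger)$; see Appendix~\ref{app:min}. The theorem, here as in the original, concerns its first-order approximation, which is defined by
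\begin{equation}\label{eq:V}
\tV=V_S+V_N,\qquad V_S=-\eta\Omega M^\dagger-\Gamma_0^{-1}(I-MM^\dagger),\qquad V_N=-V_S\cE M^\dagger.
\end{equation}

\noindent
{\bf Post-test error.} The error per coordinate of a random weight matrix $V$ is
\begin{equation}\label{eq:err}
\Err(V)=\frac1d\E\fro{I+V\Sigma}^2+\frac1{nd}\E\left[\tr(V\Sigma^2V^\sT)+\tr(V\Sigma V^\sT)\tr(\Sigma)\right].
\end{equation}

\section{Asymptotic Analysis of the Post-test Error}

{\bf Proportional regime.} Let $d,n\to\infty$ with $B/d\to\beta$, $d_k/d\to\mu_k$ and $d/n\to\gamma$, all finite. Put $\kappa=\gamma(\mu_1\rho+\mu_2)$. The constants below are defined whenever $\rho+\kappa>0$, which we assume.

\medskip\noindent
{\bf Notations.} Sums over $k$ run over $\{1,2\}$. Let $\bar\Sigma=\sum_k\mu_k\Sigma_k$, $g_1=-1/(\rho+\kappa)$, $g_2=-1/(1+\kappa)$, and
\[
\alpha_k=1+g_k\Sigma_k,\qquad \td_k=-g_k-\frac{\eta}{a_k},\qquad \delta_k=\td_k\Sigma_k,\qquad s_k=(\mu_1a_1+\mu_2a_2)a_k.
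\]
Thus $g_k$ and $\td_k$ are the limiting values of $-\Gamma_0^{-1}$ and of $D:=\Gamma_0^{-1}-\eta A^{-1}$. For $0<\beta<1$ there is a unique $q>0$ such that
\begin{equation}\label{eq:q}
\sum_k\mu_kw_k=\beta,\qquad\text{where } w_k=\frac{a_k^2q}{1+a_k^2q}.
\end{equation}
With this $q$, set
\[
v_k=w_k(1-w_k),\qquad T_{12}=\frac{\mu_1\mu_2v_1v_2}{\mu_1v_1+\mu_2v_2}.
\]
For $\beta=0$ set $w_k=T_{12}=0$. For $\beta>1$ set $w_k=1$ and $T_{12}=0$. Finally, define two linear functions of $c=(c_1,c_2)$:
\begin{align}
\mathcal I(c)&=\begin{cases}
0,&\beta=0,\\[2pt]
q\,\dfrac{\sum_k\mu_kc_kw_k^2/a_k^2}{\sum_k\mu_kw_k^2/a_k^2},&0<\beta<1,\\[10pt]
\dfrac1{\beta-1}\sum_k\mu_kc_k/a_k^2,&\beta>1,
\end{cases}\label{eq:I}\\[4pt]
\mathcal V(c)&=\sum_k\mu_kc_k\left[g_k^2(1-w_k)+(g_k+\td_k)^2w_k\right]+T_{12}(\td_2^2-\td_1^2)(c_1-c_2).\label{eq:Var}
\end{align}

\begin{theorem}\label{thm:main}
In the proportional regime with $\beta\ne1$,
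\begin{equation}\label{eq:main}
\lim_{d\to\infty}\Err(\tV)={\rm Bias}+\gamma\,\cT_{inv}\cT_{var}+\gamma\bar\Sigma\,\cT_{var,\Sigma}+\gamma^2\bar\Sigma\,\cT_{inv,\Sigma}\cT_{var},
\end{equation}
where
\begin{gather*}
{\rm Bias}=\sum_k\mu_k\left[\alpha_k^2(1-w_k)+(\alpha_k+\delta_k)^2w_k\right]+T_{12}(\td_2^2-\td_1^2)(\Sigma_1^2-\Sigma_2^2),\\
\cT_{inv}=\mathcal I(\Sigma_1^2,\Sigma_2^2),\quad \cT_{inv,\Sigma}=\mathcal I(\Sigma_1,\Sigma_2),\quad
\cT_{var}=\mathcal V(s_1,s_2),\quad \cT_{var,\Sigma}=\mathcal V(\Sigma_1,\Sigma_2).
\end{gather*}
If $\beta=1$ and $\gamma>0$, then $\Err(\tV)\to\infty$.
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.

\begin{remark}[The correction]\label{rem:correction}
In Theorem~B.1 of \citet{JMM26}, the last term of~\eqref{eq:Var} is printed as
\[
-T_{12}(\td_1-\td_2)(\td_1c_1-\td_2c_2),
\]
in both $\cT_{var}$ and $\cT_{var,\Sigma}$. Everything else in~\eqref{eq:main} is as stated there. The difference comes from a transpose. With $\Pi=MM^\dagger$ we have $V_S=-\Gamma_0^{-1}+D\Pi$, so the part of $\tr(V_SCV_S^\sT)$ that is quadratic in $\Pi$ is $\tr(D\Pi C\,\Pi D)$. The original derivation uses $\tr(D\Pi C\,D\Pi)$, and $D$ need not commute with $\Pi$.

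For an example, take $\rho=\gamma=1$ and $\eta=r=\beta=\mu_1=\frac12$. Then
\[
q=2,\quad w=(\tfrac23,\tfrac13),\quad T_{12}=\tfrac1{18},\quad g=(-\tfrac12,-\tfrac12),\quad \td=(0,-\tfrac12),\quad s=(\tfrac34,\tfrac38),\quad\bar\Sigma=\tfrac32,
\]
so that ${\rm Bias}=\frac18$, $\cT_{inv}=5$ and $\cT_{inv,\Sigma}=3$. Theorem~\ref{thm:main} gives $(\cT_{var},\cT_{var,\Sigma})=(\frac{37}{192},\frac{37}{72})$ and the limit $\frac{349}{128}$. The printed formula gives $(\frac{35}{192},\frac{35}{72})$ and $\frac{331}{128}$, so it is false as it stands.

The two formulas agree when $T_{12}=0$, in particular for $\beta=0$ and for $\beta>1$. The comparison of these two regimes, from which \citet{JMM26} conclude that small SFT datasets are preferable under strong interference, is therefore unaffected.
\end{remark}

\section{Conclusion}

The limiting post-test error is determined by two traces of one random projection, and one determinant yields both. The double descent peak comes from the factor $1/(|d-B|-1)$, which is the mean of an inverse chi-square variable. Like the original theorem, our result concerns the approximation $\tV$. We make no claim about the difference between $\Err(\tV)$ and $\Err(\tV_*)$.

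\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Throughout, $d$ is large, constants in $O(\cdot)$ are deterministic, and we discard the null event that $\Omega$ does not have full rank. Let $\Pi=MM^\dagger$ be the orthogonal projection onto the range of $M$. Since $\Omega M^\dagger=A^{-1}\Pi$,
\begin{equation}\label{eq:VS}
V_S=-\Gamma_0^{-1}+D\Pi .
\end{equation}
In particular, $V_S$ is a function of $\Pi$ and $\op{V_S}=O(1)$.

Let $C=(1+\frac1n)\Sigma^2+\frac1n\tr(\Sigma)\Sigma$. Its values tend to $c_k:=\Sigma_k^2+\gamma\bar\Sigma\,\Sigma_k$. By~\eqref{eq:err}, we have $\Err(V)=\frac1d\E[d+2\tr(V\Sigma)+\tr(VCV^\sT)]$. As $\E[V_N\mid\Omega]=0$, it follows that
\begin{equation}\label{eq:split}
\Err(\tV)=\Err(V_S)+\frac1d\E\tr(V_NCV_N^\sT).
\end{equation}
We call the two summands the signal term and the noise term. Except in the last paragraph of Section~\ref{sec:noise}, we assume $\beta\neq1$.

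\subsection{Analysis of the signal term}

Write $\Pi_{kl}$ for the blocks of $\Pi$, and put $t_k=\frac1d\tr(\Pi_{kk})$ and $T=\frac1d\fro{\Pi_{12}}^2$. Taking traces of the diagonal blocks of $\Pi^2=\Pi$ gives
\begin{equation}\label{eq:idem}
\tfrac1d\fro{\Pi_{kk}}^2=t_k-T.
\end{equation}

\begin{lemma}\label{lem:traces}
We have $t_k\to\mu_kw_k$ and $T\to T_{12}$ in probability.
\end{lemma}

Let $X,Y,Z$ be block-scalar with values $x_k,y_k,z_k$. Expanding by blocks and using~\eqref{eq:idem},
\[
\frac1d\fro{X+Y\Pi Z}^2=\sum_k\Big[\frac{d_k}dx_k^2+2x_ky_kz_kt_k+y_k^2z_k^2(t_k-T)\Big]+(y_1^2z_2^2+y_2^2z_1^2)T.
\]
Suppose the values are deterministic and converge, and denote their limits by the same letters. Then Lemma~\ref{lem:traces} gives, in probability,
\begin{equation}\label{eq:master}
\frac1d\fro{X+Y\Pi Z}^2\to\sum_k\mu_k\left[x_k^2(1-w_k)+(x_k+y_kz_k)^2w_k\right]+T_{12}(y_2^2-y_1^2)(z_1^2-z_2^2).
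\end{equation}
The left side is bounded by a constant, so expectations of such quantities, and of their products, converge as well.

By~\eqref{eq:VS}, both $I+V_S\Sigma$ and $V_SZ$ have the form $X+D\Pi Z$, with $Z=\Sigma$ in the first case. Hence
\begin{equation}\label{eq:three}
\frac1d\fro{I+V_S\Sigma}^2\to{\rm Bias},\qquad
\frac1d\fro{V_S\Sigma^{1/2}}^2\to\cT_{var,\Sigma},\qquad
G:=\frac{\tr A}{d^2}\fro{V_SA^{1/2}}^2\to\cT_{var}.
\end{equation}
Since $\frac1{nd}\tr(V_S\Sigma^2V_S^\sT)=O(1/n)$, the first two limits give
\begin{equation}\label{eq:signal}
\Err(V_S)\to{\rm Bias}+\gamma\bar\Sigma\,\cT_{var,\Sigma}.
\end{equation}

\subsection{Analysis of the noise term}\label{sec:noise}

{\bf Averaging over the features.} Given $\Omega$, the columns $(S_\tau-A)\omega_\tau$ of $\cE$ are independent and centered. By the Gaussian fourth-moment formula, their covariances are $\frac1n[(\omega_\tau^\sT A\omega_\tau)A+A\omega_\tau\omega_\tau^\sT A]$. Put
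\[
Q=M^\dagger C(M^\dagger)^\sT\succeq0,\qquad \xi=\frac1d\max_{\tau\in[B]}|\omega_\tau^\sT A\omega_\tau-\tr A|.
\]
Then
\begin{align}
\frac1d\E[\tr(V_NCV_N^\sT)\mid\Omega]
&=\frac1{nd}\sum_{\tau=1}^BQ_{\tau\tau}\left[(\omega_\tau^\sT A\omega_\tau)\fro{V_SA^{1/2}}^2+\|V_SA\omega_\tau\|^2\right]\nonumber\\
&=\frac dn\,\tr(Q)\,\big(G+O(\xi+1/d)\big).\label{eq:cond}
\end{align}
The second line uses $\fro{V_SA^{1/2}}^2=O(d)$ and $\|V_SA\omega_\tau\|^2=O(\omega_\tau^\sT A\omega_\tau)=O(d+d\xi)$. Each $\omega_\tau^\sT A\omega_\tau-\tr A$ is a sum of $d$ independent centered variables with bounded fourth moments, so its fourth moment is $O(d^2)$. Summing over $\tau$ gives $\E\xi^4=O(B/d^2)\to0$.

\medskip\noindent
{\bf Averaging over the tasks.} Since $G$ is a function of $\Pi$, we need only the conditional mean of $\tr(Q)$.

\begin{lemma}\label{lem:pinv}
We have $\E\fro{M^\dagger}^4=O(1)$ and
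\[
\E\big[(M^\dagger)^\sT M^\dagger\,\big|\,\Pi\big]=\frac{\Pi A^{-2}\Pi}{|d-B|-1}.
\]
\end{lemma}

By the moment bound and Cauchy--Schwarz, the remainder in~\eqref{eq:cond} has expectation $o(1)$. Conditioning on $\Pi$, and then applying~\eqref{eq:master} with $X=0$, $Y=A^{-1}$ and $Z=C^{1/2}$, we get
\begin{equation}\label{eq:noise}
\frac1d\E\tr(V_NCV_N^\sT)=\frac dn\cdot\frac d{|d-B|-1}\,\E\Big[G\cdot\frac1d\fro{A^{-1}\Pi C^{1/2}}^2\Big]+o(1)\ \to\ \frac{\gamma\,\cT_{var}\,L}{|1-\beta|},
\end{equation}
where
\[
L=\sum_k\frac{\mu_kw_kc_k}{a_k^2}-T_{12}(a_1^{-2}-a_2^{-2})(c_1-c_2).
\]

We claim that $L=|1-\beta|\,\mathcal I(c)$. This is immediate for $\beta=0$ and for $\beta>1$. For $0<\beta<1$, the definition of $w_k$ gives $w_k/a_k^2=q(1-w_k)$ and $w_k^2/a_k^2=qv_k$. Hence $\mathcal I(c)=q\bar c$, where $\bar c=\sum_k\mu_kv_kc_k/\sum_k\mu_kv_k$. Also $T_{12}(c_1-c_2)=\mu_1v_1(c_1-\bar c)=-\mu_2v_2(c_2-\bar c)$. Therefore
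\begin{align*}
L&=\sum_k\frac{\mu_k}{a_k^2}\big[w_kc_k-v_k(c_k-\bar c)\big]
=\sum_k\frac{\mu_k}{a_k^2}\big[w_k^2(c_k-\bar c)+w_k\bar c\,\big]\\
&=q\sum_k\mu_kv_k(c_k-\bar c)+q\bar c\sum_k\mu_k(1-w_k)=(1-\beta)\,q\bar c,
\end{align*}
as claimed. Since $\mathcal I(c)=\cT_{inv}+\gamma\bar\Sigma\,\cT_{inv,\Sigma}$, adding~\eqref{eq:signal} and~\eqref{eq:noise} proves~\eqref{eq:main}.

\medskip\noindent
{\bf The threshold $\beta=1$.} Equations~\eqref{eq:split} and~\eqref{eq:cond} and the bound on $\xi$ remain valid. The projection $\Pi$ has rank $\ell=\min(d,B)\sim d$, and $\fro{V_S}\ge\fro{V_S\Pi}=\eta\fro{A^{-1}\Pi}$. Thus $G$ is bounded below by a positive constant. Since $C\succeq I$, a comparison of singular values gives $\tr Q\ge\fro{M^\dagger}^2\ge\op{A}^{-2}\fro{\Omega^\dagger}^2$. By~\eqref{eq:chi} below and the inequality between harmonic and arithmetic means, $\E\fro{\Omega^\dagger}^{-2}\le(|d-B|+1)/\ell\to0$. So if $\gamma>0$, the nonnegative variable~\eqref{eq:cond} tends to infinity in probability, and its mean tends to infinity. \qed

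\subsection{Proof of Lemma~\ref{lem:traces}}

If $\beta>1$ then $\Pi=I$, and there is nothing to prove. Let $\beta<1$, so that $t_1+t_2=B/d$. If $\beta\mu_1\mu_2=0$, the lemma follows from this and from $0\le T\le t_k\le\min(B,d_k)/d$. Assume from now on that $\beta\mu_1\mu_2>0$.

For fixed $\theta\in\reals$, put $(b_1,b_2)=(a_1^2e^\theta,a_2^2)$ and
\[
K(\theta)=\det\big(\Omega^\sT\diag(b_1I_{d_1},b_2I_{d_2})\,\Omega\big).
\]
Define $q(\theta)$ and $w_k(\theta)$ by~\eqref{eq:q} with $b_k$ in place of $a_k^2$. They are smooth in $\theta$ by the implicit function theorem.

\medskip\noindent
{\bf The determinant is close to its mean.} By the Cauchy--Binet formula,
\[
K(\theta)=\sum_{J\subseteq[d],\,|J|=B}b^J\det(\Omega_J)^2,\qquad b^J:=b_1^{|J\cap[m]|}\,b_2^{|J\setminus[m]|},
\]
where $\Omega_J$ consists of the rows indexed by $J$. By Gram--Schmidt, each $\det(\Omega_J)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_B^2$, and so has mean $B!$. Thus $R=K(\theta)/\E K(\theta)$ is a convex combination of the variables $\det(\Omega_J)^2/B!$, with deterministic weights. For $j\ge3$, Jensen's inequality gives $\E\log(\chi_j^2/j)\ge-\log\E(j/\chi_j^2)=-\log\frac j{j-2}$. For $j=1,2$ the left side is finite. By concavity of the logarithm,
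\[
\E\log R\ \ge\ \sum_{j=1}^B\E\log(\chi_j^2/j)\ \ge\ -2\log B-O(1).
\]
Since $\E R=1$ and $|\log x|\le2x-\log x$ for $x>0$, we conclude that
\begin{equation}\label{eq:close}
\E\big|\log K(\theta)-\log\E K(\theta)\big|=O(\log d).
\end{equation}

\noindent
{\bf The mean.} Let $N_k\sim{\rm Binomial}(d_k,w_k(\theta))$ be independent. Writing out the probability that $N_1+N_2=B$ shows that
\[
\frac{\E K(\theta)}{B!}=\sum_{|J|=B}b^J=\mathbb P(N_1+N_2=B)\;q(\theta)^{-B}\prod_k\big(1+b_kq(\theta)\big)^{d_k}.
\]
Take $j_1=\lfloor d_1w_1(\theta)\rfloor$ and $j_2=B-j_1$. By~\eqref{eq:q}, $j_k/d_k\to w_k(\theta)\in(0,1)$, so Stirling's formula gives $\mathbb P(N_k=j_k)=e^{-o(d)}$. Hence $\mathbb P(N_1+N_2=B)=e^{-o(d)}$. Together with~\eqref{eq:close}, this yields, in probability,
\begin{equation}\label{eq:psi}
\frac1d\log\frac{K(\theta)}{K(0)}\to\psi(\theta)-\psi(0),\qquad
\psi(\theta):=\sum_k\mu_k\log\big(1+b_kq(\theta)\big)-\beta\log q(\theta).
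\end{equation}
In $\psi'$ the terms containing $q'$ cancel by~\eqref{eq:q}, which leaves $\psi'(\theta)=\mu_1w_1(\theta)$. With $u=q'(0)/q$, we have $w_1'(0)=v_1(1+u)$ and $w_2'(0)=v_2u$. Differentiating~\eqref{eq:q} gives $\mu_1v_1(1+u)+\mu_2v_2u=0$. Therefore
\begin{equation}\label{eq:deriv}
\psi'(0)=\mu_1w_1,\qquad \psi''(0)=\mu_1v_1(1+u)=T_{12}.
\end{equation}

\noindent
{\bf Comparing Taylor coefficients.} Let $M_1$ consist of the first $m$ rows of $M$. Then we have $K(\theta)=\det(M^\sT M+(e^\theta-1)M_1^\sT M_1)$ and $\Pi_{11}=M_1(M^\sT M)^{-1}M_1^\sT$. The identity $\det(I+XY)=\det(I+YX)$ gives
\begin{equation}\label{eq:cgf}
\frac{K(\theta)}{K(0)}=\det\big(I+(e^\theta-1)\Pi_{11}\big)=\prod_{i=1}^m(1-p_i+p_ie^\theta),
\end{equation}
where $p_i\in[0,1]$ are the eigenvalues of $\Pi_{11}$. The first three derivatives of $\log(1-p+pe^\theta)$ in $\theta$ are $p_\theta$, $p_\theta(1-p_\theta)$ and $p_\theta(1-p_\theta)(1-2p_\theta)$, where $p_\theta=pe^\theta/(1-p+pe^\theta)\in[0,1]$. Moreover $\sum_ip_i=dt_1$, and $\sum_ip_i(1-p_i)=dT$ by~\eqref{eq:idem}. So, with an absolute constant in the remainder,
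\[
\frac1d\log\frac{K(\theta)}{K(0)}=\theta t_1+\frac{\theta^2}2T+O(|\theta|^3).
\]
Compare this with~\eqref{eq:psi} and~\eqref{eq:deriv}. There is a constant $C_0$ such that, for each fixed $\theta\in[-1,1]$,
\[
\Big|\theta(t_1-\mu_1w_1)+\frac{\theta^2}2(T-T_{12})\Big|\le C_0|\theta|^3+o_{\mathbb P}(1).
\]
Using this at both $\theta$ and $-\theta$, for $0<\theta\le1$, gives
\[
|t_1-\mu_1w_1|\le C_0\theta^2+o_{\mathbb P}(1),\qquad |T-T_{12}|\le2C_0\theta+o_{\mathbb P}(1).
\]
As $\theta$ can be arbitrarily small, $t_1\to\mu_1w_1$ and $T\to T_{12}$. Finally, $t_2=B/d-t_1\to\mu_2w_2$. \qed

\subsection{Proof of Lemma~\ref{lem:pinv}}

Let $H$ be the smaller of the Gram matrices $\Omega^\sT\Omega$ and $\Omega\Omega^\sT$, of size $\ell=\min(d,B)$. The number $1/(H^{-1})_{ii}$ is the squared distance from a standard Gaussian vector in $\reals^{\max(d,B)}$ to the span of $\ell-1$ independent ones. Hence, for all $d$ and $B$,
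\begin{equation}\label{eq:chi}
\fro{\Omega^\dagger}^2=\sum_{i=1}^\ell(H^{-1})_{ii},\qquad (H^{-1})_{ii}\sim1/\chi^2_\nu,\qquad\nu=|d-B|+1.
\end{equation}
Changing the sign of one of the vectors shows that the off-diagonal entries of $H^{-1}$ are symmetrically distributed. They are integrable for $\nu>2$, since $H^{-1}\succ0$. As $\nu\sim|1-\beta|d$, we obtain
\[
\E H^{-1}=\frac I{\nu-2},\qquad \E\fro{\Omega^\dagger}^4\le\frac{\ell^2}{(\nu-2)(\nu-4)}=O(1).
\]
The matrices $M$ and $\Omega$ have the same row space, so $M^\dagger=\Omega^\dagger\Omega M^\dagger=\Omega^\dagger A^{-1}\Pi$. This proves the moment bound.

If $B>d$, then $\Pi=I$ and $(M^\dagger)^\sT M^\dagger=A^{-1}H^{-1}A^{-1}$, which has the stated mean.

If $B<d$, put $U=\Omega H^{-1/2}$. Multiplying $\Omega$ on the left by an independent uniform orthogonal matrix preserves its law, fixes $H$, and makes $U$ uniform whatever the value of $H$. Thus $U$ and $H$ are independent. The projection $\Pi$ onto the range of $AU$ is a function of $U$, and $UU^\sT A^{-1}\Pi=A^{-1}\Pi$. Since $\Omega^\dagger=H^{-1/2}U^\sT$,
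\[
\E\big[(M^\dagger)^\sT M^\dagger\,\big|\,U\big]=\Pi A^{-1}U\,(\E H^{-1})\,U^\sT A^{-1}\Pi=\frac{\Pi A^{-2}\Pi}{\nu-2}.
\]
The right side is a function of $\Pi$, so it is also the conditional mean given $\Pi$. \qed

\section{A Note on the SFT Minimizer}\label{app:min}

This appendix explains the role of $\tV_*$ and is not used in the proof of Theorem~\ref{thm:main}. With $k$ reasoning steps and $\sigma=1-\eta$, the SFT loss of the LSA layer is
\[
\LSF(V,W)=\frac1{2B}\sum_{\tau=1}^B\sum_{i=0}^k\big\|VS_\tau\big((1-\sigma^i)W-I\big)\omega_\tau-\eta\sigma^i\omega_\tau\big\|^2.
\]
At $W=I$ it is a positive multiple of $\fro{V\Phi+\eta\Omega}^2$. So for every $B$, the matrix $\tV_*$ is the minimizer of $\LSF(\cdot,I)$ nearest to $-\Gamma_0^{-1}$.

Theorem~4.1 of \citet{JMM26} lets $W$ vary as well. It states that the minimizers of $\LSF+\lambda P$, where $P(V,W)=\fro{V+\Gamma_0^{-1}}^2+\fro{W-I}^2$, tend to $(\tV_*,I)$ as $\lambda\downarrow0$. For $B\le d$ this has a short proof. Almost surely $\Phi$ has full column rank, so $\LSF(\tV_*,I)=0$, and every minimizer satisfies $\LSF+\lambda P\le\lambda P(\tV_*,I)$. The minimizers are therefore bounded. Any limit point $(V,W)$ has $P(V,W)\le P(\tV_*,I)$ and, by the $i=0$ terms of the loss, $V\Phi=-\eta\Omega$. Pythagoras' theorem gives $P(V,W)=P(\tV_*,I)+\fro{V-\tV_*}^2+\fro{W-I}^2$, so $(V,W)=(\tV_*,I)$.

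For $B>d$ the constraint $W=I$ cannot be dropped in general. Let $k\ge1$ and $0<\eta<1$. Convergence to $(\tV_*,I)$ would force $\nabla_W\LSF(\tV_*,I)=0$, that is,
\[
\sum_\tau S_\tau\tV_*^\sT(\tV_*S_\tau+\eta I)\omega_\tau\omega_\tau^\sT=0.
\]
Take $d=2$, $\Omega=[e_1,e_1,e_2]$, $S_1=S_3=I$ and $S_2=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $\tV_*=-\frac\eta6\left(\begin{smallmatrix}4&-1\\-2&5\end{smallmatrix}\right)$, and the second column of the sum is $\tV_*^\sT(\tV_*+\eta I)e_2\ne0$. The same holds on a neighborhood of these data, which has positive probability when $n\ge2$.

\end{document}
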